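# Identifiable Latent Bandits: A short proof from the AM–GM inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

A latent bandit can personalize decisions quickly if its latent variable model can be learned from historical data. The main theorem of Balcıoğlu, Mwai, Carlsson and Johansson says that a classifier trained to tell instances apart recovers the latent variable up to an invertible affine map. We give a self-contained proof in two steps: one application of the inequality of arithmetic and geometric means (AM–GM), followed by the inversion of an affine map. The proof needs no Jacobian, no density for the observations and no lemma on optimal classifiers. The printed rank hypothesis needs a correction: it must concern the *differences* of the latent states, which is how the original proof uses it. We show that this condition is also necessary, so the proof covers every case in which the printed theorem is true. We also shorten the proof of the accompanying regret bound.

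## 1 Introduction

A physician choosing a treatment for a chronic disease can try only a few options on any one patient. Latent bandits (Hong et al., 2020) reduce the number of trials by using a model of how patients differ. Balcıoğlu et al. (2024) showed how to learn that model from the records of earlier patients. Their method, *mean-contrastive learning*, trains a classifier to predict which patient produced an observation. Their Theorem 3.3 states that the learned features invert the unknown emission function up to an affine map.

Their proof follows the analysis of time-contrastive learning by Hyvärinen & Morioka (2016). It imports a lemma expressing the optimal logits through the densities of the observations. It then computes these densities with a change-of-variables formula for injective maps, cancels the Jacobians and solves a linear system. The conclusion mentions neither densities nor derivatives, which suggests a question: *can it be read directly from the training objective?*

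**Contributions.** (1) We prove the identifiability theorem from a single identity: the shortfall of a classifier in log-likelihood is the average log-ratio of an arithmetic mean to a geometric mean (Theorem 3.3). The proof includes the invertibility of the affine map and does not use smoothness. (2) We show that the printed rank hypothesis is insufficient and determine exactly when the conclusion holds (Proposition 3.4). (3) We derive the regret bound for the greedy algorithm without a concentration inequality, gaining a factor of four in the constant-regret case (Theorem 3.5).

## 2 Problem setup

Each problem instance $i$ has a fixed, unobserved state $z_i\in\mathbb R^n$. In round $t$, a decision-maker sees a context $X_{i,t}\in\mathbb R^d$, takes an action $A_{i,t}\in[K]$ and receives a reward with mean $\theta_{A_{i,t}}^\top z_i$. Historical contexts are available for $I$ instances. We write $C\in[I]$ for the instance that produced a historical context $X$, and $\pi_c=p(C=c)>0$.

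A *feature extractor* is a Borel map $f:\mathbb R^d\to\mathbb R^n$. A *head* is an affine map $q:\mathbb R^n\to\mathbb R^I$ with $q_1\equiv0$, so that instance 1 is the reference class. Mean-contrastive learning maximizes

$$
\mathcal L(f,q)=\sum_{c=1}^I\pi_c\,\mathbb E\left[\log\frac{e^{q_c(f(X))}}{\sum_{j=1}^I e^{q_j(f(X))}}\;\middle|\;C=c\right]\in[-\infty,0].
\tag{1}
$$

We call $f^\star$ *optimal* if $(f^\star,q^\star)$ maximizes (1) for some head $q^\star$.

> The goal is to show, from (1) and elementary facts alone, that every optimal feature extractor recovers the latent variable up to an invertible affine map.

### 2.1 Additional related work

Two classical facts underlie both the earlier proofs and this one. Gaussians with a common covariance have affine log-odds, as in linear discriminant analysis (Hastie et al., 2009, §4.3). Expected log-likelihood is maximized only by the true class probabilities, which is Gibbs' inequality. Our identity (5) is Gibbs' inequality written in terms of logit errors. The idea of identifying latent variables by matching logits is due to Hyvärinen & Morioka (2016). What we contribute is a shorter route through these ideas.

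Zimmermann et al. (2021) analyze cross-entropy objectives in latent coordinates, and Reizinger et al. (2025) do so for instance discrimination with von Mises–Fisher latents. We borrow that viewpoint. The closest argument we know is that of Zhou & Klindt (2026, §8.3), who also compare an optimizer with an encoder that realizes the true model. Appendix A.3 compares the proofs.

Another line of work starts from two models that are assumed to induce the same distribution. Roeder et al. (2021) treat softmax models under a diversity condition on both models. Xi & Bloem-Reddy (2023) and Yi et al. (2026) treat measurable injective generators, and the latter also discuss what remains identifiable when a span condition on differences fails. In the present problem, no injectivity or rank condition is placed on the learned model.

## 3 Identifiability from the training objective

We state the assumptions (3.1), the result for the offline stage (3.2) and the result for the online stage (3.3). Complete proofs are in the appendices.

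### 3.1 Assumptions on the data-generating process

**Assumption 3.1 (Contexts).** The contexts are $X_{i,t}=g(z_i+\eta_{i,t})$, where

- (a) the $\eta_{i,t}\sim\mathcal N(0,\sigma^2\mathbb I)$ are independent and $\sigma>0$;
- (b) the emission function $g:\mathbb R^n\to\mathbb R^d$ is continuous and injective.

We write $g^{-1}$ for the left inverse of $g$, set to zero outside $g(\mathbb R^n)$. It is Borel because $g$ maps every closed set to a countable union of compact sets.

**How does this compare with the original assumption?** Assumption 3.1 of Balcıoğlu et al. implies ours. It also requires that $g$ be smooth and that the states come from a product distribution, and it specifies the reward noise. None of this is needed for identifiability.

### 3.2 Offline stage: Recovering the latent variable

**Assumption 3.2 (Distinct instances).** The differences $z_2-z_1,\dots,z_I-z_1$ span $\mathbb R^n$.

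**Theorem 3.3 (Identifiability; Balcıoğlu et al., Theorem 3.3).** *Let Assumptions 3.1–3.2 hold and let $f^\star$ be optimal. There are an invertible $B\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$ such that*

$$
Bf^\star(x)+b=g^{-1}(x)
\tag{2}
$$

*at $x=g(z)$ for Lebesgue-almost every $z$. If $f^\star$ is continuous, then (2) holds at every $x\in g(\mathbb R^n)$.*

The proof is in Appendix A.1. The original statement leaves the range of $x$ implicit. The range above is the most one can ask for, since (1) does not depend on the values of $f$ on a set of probability zero.

The original Assumption 3.2(b) asks only that the matrix $[z_1,\dots,z_I]$ have rank $n$. The original proof infers that the matrix of differences has rank $n$, but this does not follow. The next result shows that no proof can avoid the correction, and that the correction is mild.

**Proposition 3.4 (The span condition is exact).** *Let Assumption 3.1 hold.*

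- *(a) If Assumption 3.2 fails, there is an optimal $f^\star$ for which no $B,b$ make (2) hold almost everywhere. This can happen when $[z_1,\dots,z_I]$ has rank $n$.*
- *(b) If $I\ge n+1$ and the states are drawn independently from a product distribution with atomless marginals, then Assumption 3.2 holds almost surely.*

The proof is in Appendix A.2.

#### 3.2.1 Consequence for the reward model

A Gaussian distribution gives no mass to Lebesgue-null sets. We may therefore take expectations in (2) for any instance, historical or new. With $\bar z_i=\mathbb E[f^\star(X_{i,t})]$, this gives

$$
z_i=B\bar z_i+b,\qquad \theta_a^\top z_i=(B^\top\theta_a)^\top\bar z_i+\theta_a^\top b .
$$

Mean rewards are thus affine in the mean features. This is the consequence of identifiability that Balcıoğlu et al. use in their Theorem 3.4 to fit the reward model by least squares.

### 3.3 Online stage: Regret of greedy decisions

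Fix an instance with state $z$ and drop its index. Let $\hat\mu_a(x)$ be a learned reward prediction, such as $\hat\theta_a^\top f(x)$. The *context posterior greedy* algorithm (CPG) plays

$$
A_t\in\arg\max_a\frac1t\sum_{s=1}^t\hat\mu_a(X_s).
$$

Let $a^*$ be the best action and let $\Delta_a=(\theta_{a^*}-\theta_a)^\top z$. The expected regret is $\mathrm{Reg}_T=\sum_{t\le T}\mathbb E[\Delta_{A_t}]$.

**Theorem 3.5 (Regret of CPG).** *Let Assumption 3.1 hold, and let $0<\Delta\le\Delta_a\le\overline\Delta$ for all $a\ne a^*$. Suppose that $\|\theta_a\|_2\le1$ and $|\hat\mu_a(g(y))-\theta_a^\top y|\le\epsilon$ for all $a$ and all $y\in\mathbb R^n$. Then*

$$
\mathrm{Reg}_T\le
\begin{cases}
\dfrac{2K\sigma^2\overline\Delta}{(\Delta-2\epsilon)^2}, & \epsilon<\Delta/2,\\[3mm]
\dfrac{8K\sigma^2\overline\Delta}{\Delta^2}+2\epsilon T+\dfrac{\Delta T}{2}, & \epsilon\ge\Delta/2.
\end{cases}
\tag{3}
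$$

This is Theorem 3.5 of Balcıoğlu et al., with 2 in place of 8 in the first case. The proof is in Appendix B.

## 4 Conclusion

The identifiability of mean-contrastive learning follows from comparing an optimal classifier with one explicit competitor. Equality in AM–GM forces their logits to agree, and the competitor's logits are an injective affine function of the latent variable. Like the original theorem, the result concerns the population objective and an injective emission function. It gives no finite-sample guarantee.

## Appendix A Identifiability of the latent variable

### A.1 Proof of Theorem 3.3

**Theorem 3.3 (Restated).** *Under Assumptions 3.1–3.2, every optimal $f^\star$ satisfies $Bf^\star(g(z))+b=z$ for almost every $z$, for some invertible $B$ and some $b$. If $f^\star$ is continuous, this holds for every $z$.*

*Proof.* Let $w_c(z)$ be $\pi_c$ times the density of $\mathcal N(z_c,\sigma^2\mathbb I)$. Put $w=\sum_c w_c$ and $p_c=w_c/w>0$. The functions

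$$
\ell_c(z)=\log\frac{w_c(z)}{w_1(z)}=\frac{(z_c-z_1)^\top z}{\sigma^2}+\ell_c(0)
\tag{4}
$$

form a head $\ell$.

**Step 1: The optimal logits equal $\ell$.** For any pair $(f,q)$, let $\delta(z)=q(f(g(z)))-\ell(z)$. At the context $g(z)$, this pair gives class $c$ the probability $p_ce^{\delta_c}/\sum_jp_je^{\delta_j}$. Substituting into (1) yields

$$
\mathcal L(f,q)=\int w\sum_cp_c\log p_c\,dz\;-\;\int w\,\log\frac{\sum_cp_c\,e^{\delta_c}}{\prod_c(e^{\delta_c})^{p_c}}\,dz .
\tag{5}
$$

The first integral is a finite constant, since $p\log p$ is bounded on $(0,1]$. By weighted AM–GM, the second integrand is nonnegative, and it vanishes exactly where all the $\delta_c$ are equal. Since $\delta_1=0$, this means $\delta=0$. The pair $(g^{-1},\ell)$ has $\delta\equiv0$. Hence $(f,q)$ maximizes (1) if and only if

$$
q(f(g(z)))=\ell(z)\quad\text{for almost every }z.
\tag{6}
$$

**Step 2: Inverting $\ell$.** By (4) and Assumption 3.2, the affine map $\ell$ is injective, so it has an affine left inverse $\lambda$. For an optimal pair $(f^\star,q^\star)$, write $\lambda(q^\star(u))=Bu+b$. Applying $\lambda$ to (6) gives

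$$
Bf^\star(g(z))+b=z\quad\text{for almost every }z.
$$

If $B$ were singular, almost every $z$ would lie in one hyperplane. So $B$ is invertible. If $f^\star$ is continuous, both sides are continuous in $z$ and therefore agree everywhere. ∎

**Remark (Universal approximators).** The theorem also holds when (1) is maximized only over a class $\mathcal F$ that approximates $g^{-1}$, in the sense that $\mathbb E\|f_k(X)-g^{-1}(X)\|\to0$ for some $f_k\in\mathcal F$. The continuous maps form such a class, since they are dense in $L^1$. The log-probabilities of the head $\ell$ are Lipschitz in the features, so $\mathcal L(f_k,\ell)\to\mathcal L(g^{-1},\ell)$. By Step 1, any maximizer over $\mathcal F$ is then a maximizer over all Borel maps.

### A.2 Proof of Proposition 3.4

*Proof.* (a) Let $P$ be the orthogonal projection onto the span of the differences $z_c-z_1$. It is singular by hypothesis, and $\ell\circ P=\ell$ by (4). Thus $(Pg^{-1},\ell)$ satisfies (6). Step 1 did not use Assumption 3.2, so $f^\star=Pg^{-1}$ is optimal. For any $B$ and $b$, the values $Bf^\star(g(z))+b=BPz+b$ lie in a hyperplane, so they equal $z$ only on a null set.

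For an example, take $n=2$, any $I\ge2$, any $g$, and $z_c=(c,1)^\top$. The states have rank 2, while their differences span a line.

(b) Every hyperplane has probability zero under the product distribution. To see this, condition on all coordinates except one that has a nonzero coefficient in the equation of the hyperplane. For $k\le n$, the affine hull of $z_1,\dots,z_k$ lies in a hyperplane, so $z_{k+1}$ almost surely falls outside it. Hence $z_1,\dots,z_{n+1}$ are almost surely affinely independent. ∎

### A.3 Comparison with earlier proofs

| Task | Balcıoğlu et al., Appendix B.1 | Appendix A.1 |
|---|---|---|
| Find the optimal logits | Cited lemma on convergence to the posterior | AM–GM in (5) |
| Show that $n$ features attain them | Left to universal approximation | The pair $(g^{-1},\ell)$ |
| Pass from contexts to latents | Change of variables with Gram determinants | Not needed |
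| Solve for the latent variable | Pseudoinverse | Affine left inverse |
| Show that $B$ is invertible | Not argued | A hyperplane is a null set |

Dropping the change of variables also closes a gap, because a smooth injective $g$ need not give the contexts a density. Let $g(z)=\int_0^zh$, where $h\ge0$ is smooth and vanishes exactly on a Cantor set $S\subset\mathbb R$ of positive measure. Then $g$ is smooth and strictly increasing, yet $X$ lies in the null set $g(S)$ with positive probability.

Zhou & Klindt (2026, §8.3) already work in latent coordinates, for a related theorem that allows wider encoders and rank-deficient class weights. They center the class weights and decompose the cross-entropy to obtain a Kullback–Leibler term. They deduce equality of the class probabilities, convert it into inner-product identities, and solve these for the learned features while tracking a null space.

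The proof above is shorter in two places. The equality case of AM–GM gives the logits themselves, so there is no centering and no passage back from probabilities. We also solve for the latent variable rather than for the features. Only the known map $\ell$ is then inverted, and nothing has to be established about the learned head beforehand.

## Appendix B Regret of CPG

**Theorem 3.5 (Restated).** *Under Assumption 3.1, with gaps in $[\Delta,\overline\Delta]$, $\|\theta_a\|_2\le1$ and uniform prediction error at most $\epsilon$, the regret of CPG satisfies (3).*

*Proof.* **Step 1: Counting the plays of one action.** Fix an action $a$ with $\gamma=\Delta_a-2\epsilon>0$, and let $\bar\eta_t=\frac1t\sum_{s\le t}\eta_s$. The score of each action $a'$ in round $t$ is within $\epsilon$ of $\theta_{a'}^\top(z+\bar\eta_t)$. Hence $A_t=a$ implies

$$
(\theta_a-\theta_{a^*})^\top\bar\eta_t\ge\gamma .
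$$

The left side is a centered Gaussian with standard deviation at most $2\sigma/\sqrt t$. Let $G\sim\mathcal N(0,1)$ and $G_+=\max(G,0)$, so that $\mathbb E[G_+^2]=1/2$. Every random variable $V\ge0$ satisfies the standard bound $\sum_{t\ge1}\mathbb P(V\ge t)=\mathbb E\lfloor V\rfloor\le\mathbb E V$. Therefore

$$
\sum_{t\ge1}\mathbb P(A_t=a)\le\sum_{t\ge1}\mathbb P\left(\frac{4\sigma^2G_+^2}{\gamma^2}\ge t\right)\le\frac{2\sigma^2}{\gamma^2}.
\tag{7}
$$

**Step 2: Summing over actions.** If $\epsilon<\Delta/2$, every suboptimal action has $\gamma\ge\Delta-2\epsilon$ and costs at most $\overline\Delta$ per play. Summing (7) over these actions gives the first case of (3).

For the second case, the actions with $\Delta_a\le2\epsilon+\Delta/2$ cost at most $(2\epsilon+\Delta/2)T$ in total. Every other action has $\gamma>\Delta/2$, so by (7) its expected cost is at most $8\sigma^2\overline\Delta/\Delta^2$. ∎
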